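# MINIMUM WEAK ABERRATION OF REGULAR TWO-LEVEL DESIGNS WITH REQUIREMENT SETS OF BOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

When some 2-factor interactions are to be estimated along with the main effects, the general aberration criterion of Cheng and Tang first minimizes $N_2$, the number of other 2-factor interactions aliased with these effects. This paper studies that minimum over regular two-level designs of $n$ runs. The number $S$ of required interactions is large, each factor occurs in at most a fixed number $\Delta$ of them, and the number of factors is a small fraction of $n$. For $\Delta$ large and $n\ge S^{1+\varepsilon}$, we show that every requirement set has a design with $N_2\le S^3/n^{1+(2-\varepsilon)/\Delta}$, and that the constant 2 is best possible. The worst-case run size needed for $N_2=0$ grows with the number of factors at an exponent that is below 2 for every $\Delta$, and equals $2-(4+o(1))/\Delta$ as $\Delta\to\infty$. For 3-colorable requirement graphs that are easily cut into small pieces, such as forests and lattice graphs, we determine the exponent of the minimum itself. If $n=S^{\tau+o(1)}$, the minimum is $S^{13.239\ldots-(11.239\ldots)\tau+o(1)}$ for $1<\tau<1.0889\ldots$, and is zero when $\tau$ exceeds this threshold.

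**1. Introduction.** The problem considered in this paper is how much aliasing an experimenter must accept in order to estimate a given set of 2-factor interactions (2fi's) with a given number of runs. Such a set is called a requirement set [Greenfield (1976)] and is conveniently represented by a graph [Wu and Chen (1992)]. Cheng and Tang (2005) brought requirement sets into the theory of minimum aberration by ranking designs according to the bias that the omitted effects cause in the required ones. The leading component of their criterion is $N_2$, and minimizing it alone is their weak criterion. Ke and Tang (2003) tabulated designs of 16 and 32 runs with up to four required 2fi's, and Cheng and Tang (2005) obtained a family of minimum weak aberration designs with at least half as many factors as runs. When $N_2=0$, the required effects are said to be clear. Designs with this property were studied by Ke, Tang and Wu (2005) for the compromise plans of Addelman (1962), and through catalogs and graph algorithms by Wu, Mee and Tang (2012) and Grömping (2012).

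For a large requirement graph there are two obvious approaches. One is to use a design of resolution V, which needs more than $m^2/2$ runs for $m$ factors. The other is to take a good design and assign the factors to its columns without regard to the graph. A required 2fi then has, on average, at least $\binom m2/n-1$ aliases among the 2fi's. If the number $S$ of required 2fi's is proportional to $m$, the total is at least of order $S^3/n$ until the run size becomes quadratic. The value of a criterion tailored to the requirement set depends on how far these benchmarks can be beaten. To our knowledge, this has not been determined.

We answer the question asymptotically for graphs of bounded degree. Every such graph can be made clear with a subquadratic number of runs, and we find the best possible saving in the exponent as the degree grows. For forests, lattice graphs and many other graphs, we find the exact exponent of the minimum of $N_2$. It is governed by the constant from the cap set problem in characteristic two.

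Our discussion is confined to regular two-level designs and to the component $N_2$. Section 2 states the results and proves the lower bounds. Section 3 develops a method for turning random labelings into designs and gives its first applications. Section 4 contains the main construction.

We close this section with some notation. Logarithms and entropies are to base 2, and run sizes are powers of 2. The requirement graph $G=(V,E)$ has the $m$ factors as vertices and the $S$ required 2fi's as edges. Isolated vertices are allowed. A regular design of $n=2^k$ runs is a map $\phi:V\to\mathbb F_2^k$, and the 2fi $uv$ has the column $\phi(uv)=\phi(u)+\phi(v)$. We allow the columns to span a proper subspace, in which case the design is replicated. When $k\le m$, replication can be removed by dropping defining words, and this creates no aliasing.

The model is estimable if the $m+S$ vectors $\phi(v)$, $v\in V$, and $\phi(e)$, $e\in E$, are distinct and nonzero. In that case $N_2$ is the number of nonadjacent pairs $uv$ whose column is one of these vectors. Let $N(G,n)$ be the minimum of $N_2$ over all such designs, with $N(G,n)=\infty$ if there is none. Every minimum aberration design in the sense of Cheng and Tang (2005) has $N_2=N(G,n)$.

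## 2. Minimum weak aberration and its lower bounds.

2.1. *Main results.* Our first result applies to all graphs of a given large degree.

THEOREM 1. (i) *Let $0<\varepsilon<1$ and let $\Delta\ge\Delta_0(\varepsilon)$. There are positive constants $c_0$ and $S_0$, depending on $\varepsilon$ and $\Delta$, with the following property. If $G$ has maximum degree at most $\Delta$, and $S\ge S_0$, $n\ge S^{1+\varepsilon}$ and $m\le c_0n$, then*

$$N(G,n)\le \frac{S^3}{n^{1+(2-\varepsilon)/\Delta}}.$$

*If in addition the right-hand side is at most $S$, then $N(G,n)=0$.*

(ii) *For every $\Delta\ge3$ there is $c_1>0$ such that a uniformly random $\Delta$-regular graph on $m$ vertices satisfies*

$$N(G,n)\ge \frac{c_1S^3}{n^{1+2/\Delta}}-S\qquad\text{for all } n,$$

*with probability tending to one as $m\to\infty$.*

Let $\tau_\Delta$ be the infimum of those $\tau$ such that, for all large $m$, every graph with $m$ vertices and maximum degree at most $\Delta$ has $N(G,n)=0$ for some $n\le m^\tau$.

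COROLLARY 1. *For every $\Delta\ge1$,*

$$\frac{2\Delta}{\Delta+2}\le\tau_\Delta\le\frac{6\Delta}{3\Delta+1}<2.$$

*As $\Delta\to\infty$, we have $\tau_\Delta=2-(4+o(1))/\Delta$.*

Much more can be saved when the graph comes apart easily. A partition of $V$ *cuts* an edge if the two ends lie in different parts. Diameters of parts are measured by distance in $G$.

DEFINITION 1. A class of graphs of bounded maximum degree is *separable* if, for every $\delta>0$, there is an $R$ such that each graph in the class has a random partition into parts of diameter at most $R$ that cuts each edge with probability at most $\delta$.

Forests of bounded degree are separable: cut the edges whose depths lie in a random residue class modulo a large integer. So are the subgraphs of a fixed lattice $\mathbb Z^d$: use the connected components within randomly shifted boxes. So is every bounded-degree class excluding a fixed minor [Abraham et al. (2019)]. Put

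$$h=\log 3-2/3=0.9182\ldots,\qquad 1/h=1.0889\ldots.$$

THEOREM 2. *Let $G$ run through a separable class with $S\to\infty$. Suppose that $n=S^{\tau+o(1)}$ for a fixed $\tau>1$, and that $m=o(n)$.*

(i) *If the graphs are 3-colorable and $\tau<1/h$, then*
$$N(G,n)=S^{(2-h-h\tau)/(1-h)+o(1)}.$$

(ii) *If the graphs are 3-colorable and $\tau>1/h$, then $N(G,n)=0$ for all large $S$.*

(iii) *If $\tau>3/2$, then $N(G,n)=0$ for all large $S$, with no assumption on colorability.*

Parts (i) and (ii) cover forests, lattice graphs, outerplanar graphs and triangle-free planar graphs of bounded degree. All the designs constructed for Theorems 1 and 2 have resolution at least IV.

EXAMPLE 1. Suppose that the factors are arranged in a square grid and the 2fi's of neighboring factors are required. With $n=S^{1.05+o(1)}$ runs, a random assignment produces on average at least $S^{1.95+o(1)}$ aliases, whereas the minimum is $S^{1.438\ldots+o(1)}$. For large $S$, aliasing with other 2fi's can be removed altogether with at most $S^{1.09}$ runs. A typical 4-regular requirement graph with the same $S$ needs at least a constant multiple of $S^{4/3}$ runs for this.

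When $G$ is a matching or a disjoint union of triangles, parts (i) and (ii) of Theorem 2 are essentially restatements of the results of Fu and Kleinberg (2014) and Fox and Lovász (2017) quoted below. What is new there is that the same exponents hold for large connected graphs. Theorem 1 uses neither result.

Several related labeling problems have been studied. Bollobás and Pikhurko (2005) required the edge sums or differences to be distinct from one another, which is the analogue of estimability. Babai and Sós (1985) required the edge differences to avoid those of the nonedges. Alon, Benjamini, Zakharov and Zhukovskii (2025) minimized the number of distinct edge sums, using the universal graphs of Alon and Capalbo (2007). An exponent $2/\Delta$ also appears in their work, but their objective is to make many edge sums coincide. Comparing the number of labelings with the number of graphs, as we do next, is a standard device in this literature.

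2.2. *Lower bounds.*

PROOF OF THEOREM 1(ii). Fix $n$ and a map $\phi:V\to\mathbb F_2^k$. For a pair $p$ of vertices, let $\kappa(p)$ be the number of pairs, including $p$, that have the column $\phi(p)$. Then $\sum_p1/\kappa(p)\le n$. Summing over all graphs on $V$ with $S$ edges gives

$$\sum_G\prod_{e\in E}\frac1{\kappa(e)}\le\frac{n^S}{S!}\le\Big(\frac{3n}{S}\Big)^S.$$

There are $n^m=n^{2S/\Delta}$ maps $\phi$. For large $m$ with $\Delta m$ even, there are at least $(c_2S)^S$ labeled $\Delta$-regular graphs, where $0<c_2<1$ depends only on $\Delta$ [Bender and Canfield (1978)]. Hence

$$\mathbb E\max_\phi\prod_{e\in E}\frac1{\kappa(e)}\le\Big(\frac{3n^{1+2/\Delta}}{c_2S^2}\Big)^S.$$

Put $c_1=c_2/6$. By Markov's inequality, with probability at least $1-2^{-S}$ the geometric mean of the $\kappa(e)$ is at least $c_1S^2/n^{1+2/\Delta}$ for every $\phi$. The same then holds for their arithmetic mean. If the model is estimable, $N_2\ge\sum_e(\kappa(e)-1)$, which gives the bound for this $n$. The bound is trivial for $n>S^2$, and a union bound covers the $O(\log S)$ remaining run sizes. □

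LEMMA 1. *Let $C=(2-h)/(1-h)$. If $G$ contains $\ell$ pairwise disjoint edges, then $N(G,n)\ge \ell^Cn^{2-C}-\ell$.*

PROOF. Fox and Lovász (2017, Theorem 3) proved the following. If $(x_i,y_i,z_i)$, $1\le i\le\ell$, are pairwise disjoint triples in $\mathbb F_2^k$, each with sum zero, then $x_i+y_j+z_l=0$ for at least $(\ell/n)^Cn^2$ choices of $(i,j,l)$.

Apply this to the triples $(\phi(u_i),\phi(v_i),\phi(u_iv_i))$ of the given edges, which are disjoint by estimability. Apart from the $\ell$ solutions with $i=j=l$, every solution gives a nonrequired 2fi $u_iv_j$ aliased with $u_lv_l$. Distinct solutions give distinct 2fi's. □

A graph of maximum degree $\Delta$ has at least $S/(2\Delta)$ disjoint edges. Lemma 1 therefore gives the lower bound in Theorem 2(i).

**3. Theory of local labelings.** The upper bounds all come from random labelings in which the sum along an edge is an unlikely value for the sum of two unrelated labels.

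3.1. *From labelings to designs.* A *labeling of length $k$* is a random map $\phi$ from the nonisolated vertices of $G$ to $\mathbb F_2^k$. Write $\mu_v$ and $\nu_e$ for the laws of $\phi(v)$ and $\phi(e)$.

DEFINITION 2. A labeling has *profile* $(\alpha,(\beta_e),\eta)$ if there are sets $A_v,C_e\subseteq\mathbb F_2^k$ such that, for all vertices $v$ and edges $e=uv$:

(P1) $\mu_v(A_v)\ge1-\eta$ and $\nu_e(C_e)\ge1-\eta$;

(P2) $\mu_v(x)\le2^{-\alpha}$ for $x\in A_v$, and $\nu_e(z)\le2^{-\alpha}$ for $z\in C_e$;

(P3) $\sum_{x\in A_u,\,y\in A_v,\,x+y=z}\mu_u(x)\mu_v(y)\le2^{-\beta_e}$ for $z\in C_e$.

It is *$R$-local* if two further conditions hold. First, there are independent random variables attached to the vertices such that $\phi(v)$ is a function of those within distance $R$ of $v$. Second, the pairs $(\mu_v,A_v)$ take at most $R$ different values.

When independent labelings are concatenated, their lengths and their parameters $\alpha,\beta_e,\eta$ add, as one sees by taking products of the sets. Concatenating a bounded number of labelings keeps $R$ bounded. Independent uniform labels of length $k$ are 1-local and have $\alpha=\beta_e=k$ and $\eta=0$.

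LEMMA 2. *Given $\Delta$ and $R$, there are an integer $k_0$ and an $\eta_0>0$ with the following property. Let $G$ have maximum degree at most $\Delta$ and an $R$-local labeling of length $k$ with all $\beta_e\ge\beta$. Suppose that $\eta\le\eta_0$, $S2^{-\alpha}\le\eta_0$ and $m\le2^k$. Then*

$$N(G,2^{k+k_0})\le8S^32^{-\beta}.$$

*If also $S^22^{-\beta}\le\eta_0$, then $N(G,2^{k+k_0})=0$.*

PROOF. Color the vertices with a bounded number of colors so that distinct vertices within distance $2R+1$ have different colors. The *type* of a nonisolated vertex $v$ consists of its color, the set of colors of its neighbors, and $(\mu_v,A_v)$. The isolated vertices form one further type and are given arbitrary distinct labels. Let $k_0$ bound the number of types. Append to each label the standard basis vector of $\mathbb F_2^{k_0}$ that indicates its type.

The appended part has weight one for a main effect, weight zero or two for a 2fi, and weight two for a required 2fi. Thus the required columns are nonzero, and no main effect is aliased with a 2fi. Two main effects can be aliased only if their types agree. An edge $uv$ can be aliased with a pair $ww'$ only if, after renaming, $w$ has the type of $u$ and $w'$ has the type of $v$. We then say that $ww'$ *matches* $uv$. Consider the following events.

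(a) $\phi(v)\notin A_v$, or $\phi(e)\notin C_e$.

(b) $\phi(w)=\phi(v)\in A_v$ for distinct nonisolated vertices of the same type, or $\phi(f)=\phi(e)\in C_e$ for an edge $f\ne e$ that matches $e$.

(c) $\phi(w)\in A_w$, $\phi(w')\in A_{w'}$ and $\phi(ww')=\phi(e)\in C_e$, for a nonedge $ww'$ that matches $e=uv$ and has $w\ne u$ and $w'\ne v$.

If no event of kind (a) or (b) occurs, the model is estimable and $N_2$ is the number of events of kind (c) that occur. Indeed, an alias with $w=u$ or $w'=v$ would force two equal labels within one type.

In (b), the two vertices or edges are more than $2R$ apart. Their labels are independent, so the event has probability at most $2^{-\alpha}$. In (c), both $w$ and $w'$ are more than $2R$ from $e$. Moreover, $w$ has a neighbor with the color of $w'$, and this neighbor is not $w'$. So $w$ and $w'$ are also more than $2R$ apart. By independence and (P3), the event has probability at most $2^{-\beta}$.

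We use the local lemma in the following form [Haeupler, Saha and Srinivasan (2011), Theorems 1.1 and 2.1, with weights equal to twice the probabilities]. Consider events determined by independent variables, and a subfamily $\mathcal B$. Suppose that, for each event, the members of $\mathcal B$ sharing a variable with it have total probability at most $1/4$. Then with positive probability no member of $\mathcal B$ occurs, and conditioning on this at most doubles the probability of each event.

There are at most $2S$ nonisolated vertices. The events of kinds (a) and (b) sharing a variable with any given event therefore have total probability $O(\eta+S2^{-\alpha})$. Those of kind (c) have total probability $O(S^22^{-\beta})$. The implied constants depend only on $\Delta$ and $R$.

For small $\eta_0$, take $\mathcal B$ to consist of kinds (a) and (b). Since there are at most $4S^3$ events of kind (c), the conditional expectation of $N_2$ is at most $8S^32^{-\beta}$. For the last assertion, include kind (c) in $\mathcal B$. □

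3.2. *Labelings from partitions.* Fix a proper coloring of $G$ with at most $\Delta+1$ colors. A *block* of length $l$ with parameters $(s,\rho)$, where $\rho\le s$, consists of a set $\Sigma$ of $s$ symbols and an injection $f_c:\Sigma\to\mathbb F_2^l$ for each color $c$. We require, for $c\ne c'$, that no vector have more than $\rho$ representations as $f_c(x)+f_{c'}(y)$, and that each vector $f_c(x)+f_{c'}(x)$ have only one.

LEMMA 3. *Suppose that we have such a block and $L$ partitions of $V$ into parts of diameter at most $R$, where $R\ge\Delta+1$. Let $L_e$ be the number of partitions that cut $e$. Then there is an $R$-local labeling of length $lL$ with*

$$\alpha=L\log s,\qquad\beta_e=2L\log s-L_e\log\rho,\qquad\eta=0.$$

PROOF. Give every part of every partition an independent uniform symbol. A vertex of color $c$ whose parts have symbols $x_1,\ldots,x_L$ receives the label $(f_c(x_1),\ldots,f_c(x_L))$. Let $A_v$ and $C_e$ be the supports of $\mu_v$ and $\nu_e$. Then $(\mu_v,A_v)$ depends only on the color of $v$.

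In each of the $L$ positions, a vertex label or an edge sum takes any given value with probability at most $1/s$. The sum in (P3) factors over the positions. Its factor is $1/s^2$ where $e$ is not cut, and at most $\rho/s^2$ where $e$ is cut. □

We need two blocks. The first comes from tricolored sum-free sets. For large $l$ there are a set $\Sigma$ of size $s=2^{(h-o(1))l}$ and maps $f_1,f_2,f_3:\Sigma\to\mathbb F_2^l$ such that

$$f_1(x)+f_2(y)+f_3(z)=0\quad\text{if and only if}\quad x=y=z$$

[Fu and Kleinberg (2014); see also Kleinberg, Sawin and Speyer (2018)]. These maps form a block for three colors with $\rho=s$.

The second block comes from the elliptic quadric, whose use in factorial design goes back to Bose (1947). Let $q=2^b>\Delta+1$ and identify the colors with distinct nonzero elements $\lambda\in\mathbb F_q$. Put

$$f_\lambda(x)=(\lambda x,\lambda x^{q+1})\in\mathbb F_{q^2}\times\mathbb F_q,\qquad x\in\mathbb F_{q^2}.\tag{1}$$

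For $\lambda\ne\lambda'$, each pair $(x,y)$ can be written uniquely as $(z+\lambda'w,\,z+\lambda w)$. Expanding in characteristic two gives

$$f_\lambda(x)+f_{\lambda'}(y)=(\lambda+\lambda')\,(z,\ z^{q+1}+\lambda\lambda'w^{q+1}).$$

The sum determines $z$ and $w^{q+1}$. It has one representation if $w=0$, that is, if $x=y$, and $q+1$ representations otherwise. Thus (1) is a block of length $3b$ with $s=q^2$ and $\rho=q+1$.

EXAMPLE 2. Suppose that 48 factors form 16 groups of three, and that all 2fi's within groups are required. Take $q=4$. Index the groups by $x\in\mathbb F_{16}$ and the members of a group by the nonzero $\lambda\in\mathbb F_4$. Use the six binary coordinates of (1), followed by three coordinates indicating $\lambda$. This design has 512 runs and $N_2=0$. A regular design of resolution V would need at least 2048 runs.

From now on, $t_e$ denotes the number of triangles containing the edge $e$. We also fix a coloring $\chi$ with $Q=Q(\Delta)$ colors in which distinct vertices within distance three have different colors.

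LEMMA 4. *Let $G$ have maximum degree at most $\Delta$, let $2^b>\Delta+1$, and let $k$ be a multiple of $3b\,Q!$. Then $G$ has a $(\Delta+1)$-local labeling of length $k$ with*

$$\alpha=\frac{2k}3,\qquad\beta_e\ge k\Big(1+\frac{t_e+2}{6\Delta}-\frac1{3b}\Big),\qquad\eta=0.$$

PROOF. We use the min-hash rule of Broder (1997). Given an ordering of the $Q$ colors, send each vertex to the member of its closed neighborhood that has the earliest color. The fibers of this map have diameter at most two. The two closed neighborhoods at an edge $e$ have $t_e+2$ common vertices, and their union has at most $2\Delta$ vertices, all of different colors. Hence $e$ is uncut for at least a fraction $(t_e+2)/(2\Delta)$ of the orderings. Use all orderings equally often in Lemma 3, with the block (1), and note that $\log\rho\le b+1$. □

3.3. *Application to separable classes.*

PROOF OF THEOREM 2. Only the upper bounds remain. Fix a small $\delta>0$ and a tricolored block with $h'=(\log s)/l$ satisfying $|h'-h|<\delta$. Let $x$ be a constant with

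$$0<x<\tau,\qquad(1-h')x<\tau-1,\tag{2}$$

and put $L=\lfloor(x/l)\log S\rfloor$. Draw $L$ independent partitions from Definition 1, each cutting an edge with probability at most $\delta'$. A given edge is cut more than $\delta L$ times with probability at most $2^L(\delta')^{\delta L}$. This is below $1/S$ if $\delta'$ is a small enough constant. So we can choose the partitions with $L_e\le\delta L$ for every $e$, and with $R$ independent of $S$.

Apply Lemma 3, and append independent uniform bits to reach length $\log n-k_0$. This padding is the analogue of a construction of Bhattacharyya and Xie (2015). We obtain

$$\frac{\alpha}{\log S}=\tau-(1-h')x+o(1),\qquad
\frac{\beta_e}{\log S}\ge\tau+\{(2-\delta)h'-1\}x+o(1).$$

By (2), $S2^{-\alpha}\to0$. Since $m=o(n)$, Lemma 2 applies.

If $\tau<1/h$, take $x=(\tau-1)/(1-h+\delta)$, which satisfies (2). As $\delta\to0$, the exponent of the resulting bound on $N(G,n)$ tends to

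$$3-\tau-\frac{(2h-1)(\tau-1)}{1-h}=\frac{2-h-h\tau}{1-h}.$$

This proves (i). If $\tau>1/h$, take $x=1/h$, which satisfies (2) for small $\delta$. The lower bound on $\beta_e/\log S$ then approaches $2+\tau-1/h>2$, and (ii) follows. For (iii), repeat the last argument with the block (1), replacing both $h$ and $h'$ by $2/3$. □

**4. Construction for general requirement graphs.** Lemma 4 guarantees that $\beta_e$ exceeds $k$ by about $k/(3\Delta)$. To meet the lower bound we need an excess of about $2k/\Delta$.

PROPOSITION 1. *Let $0<\varepsilon<1$ and let $\Delta$ be sufficiently large in terms of $\varepsilon$. There is an $R$ such that, for all large $k$, every graph of maximum degree at most $\Delta$ has an $R$-local labeling of length $k$ with*

$$\alpha\ge(1-\varepsilon)k,\qquad\beta_e\ge\Big(1+\frac{2-\varepsilon}\Delta\Big)k,$$

*and with $\eta\to0$ as $k\to\infty$, uniformly in the graph.*

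The idea is to give the labels a slight bias, so that the sum of two unrelated labels is also biased. Neighboring labels are correlated just enough to cancel this bias, which makes their sum atypical. To first order, the resulting gain in $\beta_e$ equals the entropy spent on the correlation. Each vertex has $k$ bits to spend and there are at most $\Delta/2$ edges per vertex, which accounts for $2k/\Delta$. We first generate labels that are much too long, and then confine them to cosets of a random subspace whose dimension barely exceeds the entropy spent.

Throughout this section $T\ge2$ is a fixed integer, $\Delta$ is large in terms of $T$, and $\sigma=T/\sqrt\Delta$. Constants in $O(\cdot)$ depend only on $T$. The preliminary length $K$ is a multiple of $(T+1)!$. The notation $o(\cdot)$ refers to $K\to\infty$ with $T$ and $\Delta$ fixed, uniformly in $G$.

4.1. *A biased sign process.* A *schedule* assigns a time in $\{1,\ldots,T\}$ to each of the $Q$ colors of $\chi$. Fix a schedule and let $j(v)$ be the time of the color of $v$. Order the vertices by time, then by color, and then arbitrarily.

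Call $v$ *overloaded* if it has more than $(j(v)+1)\Delta/T$ earlier neighbors. An overloaded vertex has no parents. The *parents* of any other vertex are its earlier neighbors. Colors do not repeat along a chain of parents, so all ancestors of $v$ lie within distance $Q$ of $v$.

We define random vectors $Y_v\in\mathbb F_2^K$, generating the $K$ coordinates independently. In a given coordinate we write the entry of $Y_v$ as a sign $y_v=\pm1$, so that addition becomes multiplication. The vertex $v$ is *active* in the first $K/(j(v)+1)$ coordinates. Thus every vertex before an active vertex is active.

Generate the signs in order. Let $M_v$ be the conditional mean of $y_v$ given the earlier signs, and put $\xi_v=y_v-M_v$. For inactive $v$ take $M_v=0$. For active $v$ take

$$M_v=\sigma-\sigma^2\sum_{u\text{ a parent of }v}I_{uv}\,\xi_u.\tag{3}$$

Here the parents are taken in order, and the indicators $I_{uv}$ stop the sum. That is, $I_{uv}=1$ if no partial sum of the terms $\sigma^2\xi_w$ over the parents $w$ before $u$ has exceeded $1/4$ in absolute value, and $I_{uv}=0$ otherwise. By induction, $|M_v|\le\sigma+1/4+3\sigma^2/2\le1/2$. The $\xi_v$ are martingale differences with conditional variance $1-M_v^2$, and $I_{uv}$ is known before $y_u$ is drawn.

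Let $\pi_v$ be the law of $Y_v$, and write $Y_{<v}$ for the vectors before $v$. With $H$ denoting entropy and $*$ convolution, define

$$d_v=K-H(Y_v),\qquad D_v=K-H(Y_v\mid Y_{<v}),$$
$$\Gamma_e=-K-\mathbb E\log(\pi_u*\pi_v)(Y_u+Y_v)\quad(e=uv),\qquad a=\frac{KT^3}{2\Delta\ln2}.$$

LEMMA 5. *Let $e=uv$ be an edge with $u$ before $v$, and let $B$ be a single vertex or the two ends of an edge.*

(i) *For every vertex $w$,*
$$d_w\le a\{1/(2T)+O(1/\Delta)\},\qquad D_w\le a\{1+1/(2T)+O(1/\Delta)\}.$$

(ii) *We have $K-H(Y_u+Y_v)=O(a/\Delta)$ and $\Gamma_e=O(a/\Delta)$. If $v$ is not overloaded, then*
$$\Gamma_e\ge\frac{aT}{(j(v)+1)\Delta}\Big\{1-\frac{2T^2t_e}\Delta-O(1/\Delta)\Big\}.$$

(iii) *For $w\notin B$, the conditional mutual information $I(Y_w;Y_B\mid Y_{<w})$ is $O(a/\Delta)$.*

PROOF. A sign with mean $x\in[-1/2,1/2]$ has entropy $1-x^2/(2\ln2)+O(x^4)$. For active $w$, orthogonality of martingale differences gives

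$$\mathbb Ey_w=\sigma,\qquad \mathbb EM_w^2\le\sigma^2+\sigma^4(j(w)+1)\Delta/T.$$

The sum in (3) has at most $\Delta$ increments, each of size $O(1/\Delta)$. So Azuma's inequality gives $\mathbb EM_w^4=O(\Delta^{-2})$. Summing over the $K/(j(w)+1)\le K/2$ active coordinates proves (i).

For (ii), the coordinates in which $v$ is inactive contribute nothing. Suppose that $v$ is active. If $v$ is overloaded, then $\mathbb Ey_uy_v=\sigma^2$. Otherwise (3) gives

$$\mathbb Ey_uy_v=\sigma^2-\sigma^2\,\mathbb E(I_{uv}\xi_u^2)+\sigma^4\sum_w\mathbb E(I_{wu}I_{wv}\xi_w^2),$$

where $w$ runs over the at most $t_e$ common parents. Doob's inequality gives $P(I_{uv}=0)\le16\sigma^4\Delta$. Therefore

$$\mathbb E(I_{uv}\xi_u^2)\ge1-16\sigma^4\Delta-\mathbb EM_u^2=1-O(1/\Delta),$$

and so

$$0\le\mathbb Ey_uy_v\le\sigma^4t_e+O(\Delta^{-2}).\tag{4}$$

In both cases $\mathbb Ey_uy_v=O(1/\Delta)$, which gives the entropy estimate. Under $\pi_u*\pi_v$ the coordinate has mean $\sigma^2$. Its contribution to $\Gamma_e\ln2$ is thus

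$$-\mathbb E\ln(1+\sigma^2y_uy_v)=\sigma^4/2-\sigma^2\,\mathbb Ey_uy_v+O(\sigma^6).$$

This is always $O(\Delta^{-2})$. Under (4) it is at least $(\sigma^4/2)\{1-2\sigma^2t_e-O(1/\Delta)\}$. Since $K\sigma^4/(2\ln2)=aT/\Delta$, part (ii) follows.

For (iii), work in one coordinate and discard the members of $B$ that precede $w$. By (3), revealing $y_w$ changes the conditional mean of each remaining sign by at most $3\sigma^2/2$. If two signs remain, the expansion above bounds the absolute value of their conditional covariance by $\sigma^2+\sigma^4\Delta$, both before and after $y_w$ is revealed.

It follows that each joint conditional probability of the remaining signs changes by $O(1/\Delta)$. Each is at least $1/16$, because $|M_x|\le1/2$ for every vertex $x$. Relative entropy is bounded by a constant times the chi-square divergence, so this coordinate contributes $O(\Delta^{-2})$ to the mutual information. □

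4.2. *Restriction to a random subspace.* Put

$$r=\lceil(1+1/T)a\rceil,\qquad J=2^{K-r}.$$

Then $r<K$ for large $\Delta$. Let $\Lambda$ be a uniformly random $r$-dimensional subspace of $\mathbb F_2^K$. It has $J$ cosets. We use the leftover hash lemma [Impagliazzo, Levin and Luby (1989)] in the following form.

LEMMA 6. *Let $(Y,W)$ be discrete and independent of $\Lambda$, with $Y\in\mathbb F_2^K$ and conditional probability function $p(y\mid w)$. Given $(\Lambda,W)$, let $Z$ be a uniform coset of $\Lambda$. For $g>0$, the total variation distance between $(\Lambda,W,Y+\Lambda)$ and $(\Lambda,W,Z)$ is at most*

$$P\{p(Y\mid W)>2^{-g}/J\}+2^{-g/2}.$$

PROOF. Fix $W$. Let $p_1$ be the restriction of the conditional law to the points of probability at most $2^{-g}/J$, and let $|p_1|$ be its total mass. Two distinct points share a coset with probability at most $1/J$. Hence

$$\mathbb E\sum_Z\{p_1(Z)-|p_1|/J\}^2\le\sum_yp_1(y)^2\le2^{-g}/J.$$

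Apply the Cauchy–Schwarz inequality, add the discarded mass and average over $W$. □

The next proof first treats the cosets as random and then fixes them, as in the random binning method of Yassaee, Aref and Gohari (2014). An additional difficulty is that a bounded number of cosets must serve an arbitrarily large graph while the labels keep nearly all their entropy. Lemma 5(iii) is what ensures the latter.

LEMMA 7. *For each schedule there is an $R$-local labeling of length $r$, with $R$ depending only on $\Delta$, such that*

$$\alpha=(1-1/T)r,\qquad\beta_e=r+\Gamma_e-K^{2/3},\qquad\eta=o(1).$$

PROOF. Take a second coloring $\chi'$, with a bounded number of colors, in which distinct vertices within distance $2Q+1$ have different colors. Given $\Lambda$, assign an independent uniform coset to each color of $\chi'$. Let $Z_v$ be the coset of the color of $v$, and let $\Theta$ denote $\Lambda$ together with all these cosets.

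Given $\Theta$, generate vectors $X_v$ in order by the rule used for the $Y_v$, except that at step $v$ we condition on the new vector lying in $Z_v$. This is possible because the rule gives every vector positive probability. We can use one independent random variable at each vertex, and $X_v$ then depends only on the variables at $v$ and its ancestors.

*Step 1: comparison with the unrestricted process.* Let $B$ be a vertex or an edge, and let $U$ consist of $B$ and its ancestors. The set $U$ has bounded size, and its members have different colors under $\chi'$. Take $Y$ independent of $\Lambda$.

Let $W$ consist of any of the vectors $Y_x$ before $w$, possibly together with $Y_B$ when $w\notin B$. By Lemma 5(i) and (iii),

$$H(Y_w\mid W)\ge K-D_w-O(a/\Delta)\ge\log J+a/(4T).$$

The variable $-\log p(Y_w\mid W)$ has this entropy as its mean, and is a sum of $K$ independent terms of bounded variance. Chebyshev's inequality and Lemma 6, with $g=a/(8T)$, show that

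$$(\Lambda,W,Y_w+\Lambda)\ \text{ is within } o(1)\text{ of }\ (\Lambda,W,\text{a uniform coset})\tag{5}$$

in total variation.

We use (5) twice. First, expose $X_U$ and $Y_U$ in order, given $\Lambda$. Each new vector is obtained by choosing its coset and then choosing a point in that coset. As long as the two histories agree, the second choice has the same law in both processes. The coset is uniform for $X$, and (5) says that it is nearly uniform for $Y$. Coupling step by step shows that $(\Lambda,X_U)$ is within $o(1)$ of $(\Lambda,Y_U)$. Under this comparison, $Z_w=X_w+\Lambda$ corresponds to $Y_w+\Lambda$.

Second, retain $Y_B$ and replace the cosets $Y_w+\Lambda$, $w\in U\setminus B$, by independent uniform cosets, starting with the latest $w$. By (5), each replacement costs $o(1)$.

We conclude that $(\Theta,X_B)$ is within $o(1)$ of the following *reference law*. The vectors on $B$ are $Y_B$, independent of $\Lambda$. Their cosets are $Y_w+\Lambda$, and the cosets of all other colors are independent and uniform. If $\pi_B$ is the law of $Y_B$, this conclusion reads

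$$\mathbb E_\Theta\sum_x\Big|P(X_B=x\mid\Theta)-J^{|B|}\pi_B(x)\prod_{w\in B}1\{x_w\in Z_w\}\Big|=o(1).\tag{6}$$

*Step 2: the profile.* Let $\mu_v$ and $\nu_e$ be the laws of $X_v$ and $X_u+X_v$ given $\Theta$. Define

$$A_v=\{x\in Z_v:\ \mu_v(x)\le2J\pi_v(x)\le2^{-\alpha}\},$$

and let $C_e$ be the set of all $z$ for which the inequalities in (P2) and (P3) hold. We verify (P1) on average over $\Theta$.

For a probability function $p$ and a function $f\ge0$, the set where $p>2f$ has $p$-probability at most $2\sum|p-f|$. Apply this to (6) and to its image under addition. For $e=uv$ with $u$ before $v$, put $z=X_u+X_v$. With probability $1-o(1)$,

$$\mu_v(X_v)\le2J\pi_v(X_v),\qquad\nu_e(z)\le2J^2\sum_{x\in Z_u}\pi_e(x,x+z),\tag{7}$$

and the first inequality holds for $u$ as well. By the definition of $A_u$ and $A_v$, the sum in (P3) is at most

$$4J^2\sum_{x\in Z_u}\pi_u(x)\pi_v(x+z).\tag{8}$$

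By Step 1, we may estimate the right-hand sides in (7), and the expression (8), under the reference law. There $Z_u=Y_u+\Lambda$, and for any $F\ge0$ determined by $Y_B$,

$$\mathbb E_\Lambda\sum_{x\in Y_u+\Lambda}F(x)\le F(Y_u)+J^{-1}\sum_xF(x).$$

By Markov's inequality, the sum exceeds $K$ times this bound with probability at most $1/K$. Let $\pi_e^+$ be the law of $Y_u+Y_v$. By independence of the coordinates, the following hold with probability $1-o(1)$, each up to an additive error of $K^{3/5}$:

$$\begin{aligned}
-\log\{J\pi_w(Y_w)\}&=r-d_w\qquad(w=u,v),\\
-\log\{J^2\pi_e(Y_u,Y_v)\}&\ge2r-d_u-D_v\ge r-d_u,\\
-\log\{J\pi_e^+(z)\}&=r-O(a/\Delta),\\
-\log\{J^2\pi_u(Y_u)\pi_v(Y_v)\}&=2r-d_u-d_v,\\
-\log\{J(\pi_u*\pi_v)(z)\}&=r+\Gamma_e.
\end{aligned}$$

Lemma 5 gives $d_w\le3r/(4T)$. The first three lines therefore make both right-hand sides in (7) at most $2^{-\alpha}$. Also $2r-d_u-d_v\ge5r/4>r+\Gamma_e$, so the last two lines make (8) at most $2^{-\beta_e}$. Thus each vertex has $X_w\in A_w$, and each edge has $z\in C_e$, with probability $1-o(1)$.

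*Step 3: fixing the cosets.* Given $\Theta$, the laws, the sets and the failure probabilities at a vertex or edge are determined by its neighborhood of radius $Q+1$, colored by $\chi$ and $\chi'$. The number of such colored neighborhoods is bounded in terms of $\Delta$. The sum of the failure probabilities over these neighborhoods has expectation $o(1)$, so some value of $\Theta$ makes all of them $o(1)$. Fix that value.

Finally, subtract from $X_v$ a fixed representative of $Z_v$ and identify $\Lambda$ with $\mathbb F_2^r$. These translations preserve the profile, and the labeling is $R$-local for a bounded $R$. □

4.3. *Completion of the proofs.* Lemma 5(ii) favors edges with early times and penalizes edges that lie in many triangles. Averaging over schedules removes the first effect, and Lemma 4 cancels the second.

PROOF OF PROPOSITION 1. Choose a schedule uniformly from the $T^Q$ possibilities. The times in a closed neighborhood are then independent and uniform. Given $j(v)=j$, the number of earlier neighbors of $v$ is stochastically dominated by a binomial variable with parameters $\Delta$ and $j/T$. By Chebyshev's inequality, $v$ is overloaded with probability $O(1/\Delta)$.

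The later end of an edge has time $j$ with probability $(2j-1)/T^2$. By Lemma 5(ii), the average of $\Gamma_e$ over schedules is therefore at least

$$\frac a\Delta\Big\{g_T-\frac{4T^2t_e}\Delta-O(1/\Delta)\Big\},\qquad g_T=\frac1T\sum_{j=1}^T\frac{2j-1}{j+1}.$$

Here we used $g_T\le2$. Note that $g_T\to2$ as $T\to\infty$.

Concatenate independent labelings from Lemma 7, one for each schedule. The result has length $k_1=T^Qr$, with $\alpha=(1-1/T)k_1$ and $\eta=o(1)$. For large $K$,

$$\beta_e\ge k_1+\frac{k_1}\Delta\Big\{\frac{Tg_T}{T+1}-\frac{4T^2t_e}\Delta-O(1/\Delta)\Big\}.\tag{9}$$

Next append the labeling of Lemma 4 with $b=\Delta$, choosing its length $k_2$ to be the least admissible value that is at least $24T^2k_1/\Delta$. It adds at least

$$k_2+\frac{k_2t_e}{6\Delta}\ge k_2+\frac{4T^2t_ek_1}{\Delta^2}$$

to $\beta_e$, which cancels the triangle term in (9). For large $K$, the total length is $k=k_1+k_2=k_1\{1+O(1/\Delta)\}$, and

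$$\frac\alpha k\ge1-\frac1T-O(1/\Delta),\qquad\frac{\beta_e}k\ge1+\frac1\Delta\Big\{\frac{Tg_T}{T+1}-O(1/\Delta)\Big\}.$$

Choosing first $T$ and then $\Delta$ large gives the required bounds with $\varepsilon/2$ in place of $\varepsilon$. As $K$ varies, the lengths obtained have bounded gaps, and these can be filled by appending uniform bits. The number of labelings concatenated depends only on $T$ and $\Delta$, so $R$ is bounded. □

PROOF OF THEOREM 1(i). Use Proposition 1 with $\varepsilon/3$ in place of $\varepsilon$, and with $k=\log n-k_0$. Take $c_0=2^{-k_0}$. Since $(1-\varepsilon/3)(1+\varepsilon)>1$, we have $S2^{-\alpha}\to0$ as $S\to\infty$. Also $n^{1+(2-\varepsilon)/\Delta}\,2^{-\beta_e}\to0$ uniformly in $e$. Both assertions now follow from Lemma 2. □

PROOF OF COROLLARY 1. The lower bound follows from Theorem 1(ii) when $\Delta\ge3$, and from $n>m$ otherwise.

For the upper bounds, add $m$ disjoint edges on new factors, which can be deleted at the end. Then $S$ and the number of factors are both of order $m$. If $\tau>6\Delta/(3\Delta+1)$, then $2\tau/3>1$, and $\tau\{1+1/(3\Delta)-1/(3b)\}>2$ for large $b$. Lemmas 4 and 2 give a design with $N_2=0$ and at most $m^\tau$ runs. For $\Delta\ge\Delta_0(\varepsilon)$ and small $\varepsilon$, Theorem 1(i) gives $\tau_\Delta\le2\Delta/(\Delta+2-\varepsilon)$. Together with the lower bound, this proves the asymptotic formula. □

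The constants in these constructions are large, and the theorems describe rates of growth. They do not identify the best designs at small run sizes. Lemma 1 and Theorem 2 give $\tau_1=\tau_2=1/h$, but we have not determined $\tau_\Delta$ for any single $\Delta\ge3$. We also do not know whether 3-colorability is needed in Theorem 2(i) and (ii), or whether nonregular designs can attain smaller exponents.
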